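# Extension of hypomonotone operators, cyclicity and Markov type

Claude

*Autonomous unpublished manuscript*

**Abstract** By a theorem of Debrunner and Flor, a monotone operator with values in a w\*-compact convex set extends to the whole Banach space with values in the same set. We prove that this statement holds for hypomonotone operators if, and only if, the space has Markov type 2. In infinite dimensions we identify the optimal factor by which a uniform hypomonotonicity constant must grow: it is the best constant in a vector-valued Dirichlet principle for finite networks. Uniformly submonotone operators with bounded range extend in every space of Markov type $p>1$. For operators that are cyclically hypomonotone along all cycles with a fixed constant, integration on arbitrary domains is possible exactly when the space has an equivalent 2-uniformly smooth norm. The method also extends Lipschitz maps from subsets of $L_r$ into $L_q$, $1<q\le 2\le r<\infty$, with the factor $\sqrt{(r-1)/(q-1)}$ conjectured by Naor, Peres, Schramm and Sheffield.

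**Key words** Hypomonotonicity, submonotonicity, cyclicity, extension, Markov type.

**AMS Subject Classification** *Primary* 47H05, 46B20; *Secondary* 49J52, 46B85.

## 1 Introduction

Let $X$ be a real Banach space. An operator $T:X\rightrightarrows X^*$, which we identify with its graph, is *$\rho$-hypomonotone* if
$$\langle x^*-y^*,x-y\rangle\ge-\rho\|x-y\|^2\qquad\text{for all }(x,x^*),(y,y^*)\in T.$$
It is *hypomonotone* if each point of $X$ has a neighborhood on which this holds for some $\rho$. Rockafellar [18] used the notion to describe the subdifferentials of lower-$C^2$ functions.

Daniilidis and Georgiev [6] introduced a directional version (d-hypomonotonicity) and a cyclic one. They proved that an operator is maximal cyclically hypomonotone on an open connected subset of its domain exactly when it is there the Clarke subdifferential of a locally Lipschitz d-weakly convex function. For the parallel theory of Spingarn's submonotone operators [20], see [7].

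These theorems start from an operator that is already maximal and defined on an open set. The monotone theory needs neither assumption, because the following hold in every Banach space ([9], [17]).

**(D)** A monotone operator with range in a nonempty w\*-compact convex set $C$ has a monotone extension with domain $X$ and range in $C$.

**(R)** A cyclically monotone operator is contained in the subdifferential of a proper lower semicontinuous (lsc) convex function.

For hypomonotone operators Zorn's lemma does not provide maximal extensions, since the constants may blow up along a chain. In a Hilbert space one can restore monotonicity by adding $\rho I$. This device is unavailable elsewhere: a space carrying a Lipschitz strongly monotone operator is isomorphic to a Hilbert space [5].

**Extension properties of weakly monotone operators**

The answer involves an invariant from metric geometry. Following Ball [2], $X$ has *Markov type $p$* if there is $M$ such that
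$$\mathbb E\|f(Z_n)-f(Z_0)\|^p\le M^p\,n\,\mathbb E\|f(Z_1)-f(Z_0)\|^p \tag{1}$$
for every stationary reversible Markov chain $(Z_n)$ on a finite set $V$, every $f:V\to X$ and every $n$. The least such $M$ is denoted by $M_p(X)$. We prove the following.

**(DH)** Statement (D) holds for hypomonotone operators if, and only if, $X$ has Markov type 2. The condition remains necessary if the extension is only required to be d-hypomonotone (Theorems 8 and 9).

**(DS)** Statement (D) holds for uniformly submonotone operators if $X$ has Markov type $p$ for some $p>1$ (Theorem 11).

**(RH)** Statement (R) holds for cyclically hypomonotone operators and weakly convex functions, both with uniform constants, if, and only if, $X$ has an equivalent 2-uniformly smooth norm (Theorems 13 and 14).

The main result is (DH). Ball introduced Markov type as a sufficient condition for extending Lipschitz maps. Here it is both necessary and sufficient for an extension theorem. The link is Theorem 5, which shows that Markov type is equivalent to a Dirichlet principle for networks.

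Naor, Peres, Schramm and Sheffield [15] proved that 2-uniformly smooth spaces have Markov type 2. They deduced that Lipschitz maps from subsets of $L_r$ into $L_q$, $1<q\le2\le r<\infty$, extend with the factor $24\sqrt{(r-1)/(q-1)}$. They conjectured that 24 can be replaced by 1, which would generalize Kirszbraun's theorem. This follows from our method (Theorem 12).

Several ingredients are borrowed. The minimax approach to extension goes back to Minty [14] and Ball [2]. Graph Laplacians are used for Lipschitz extension in [4], and a duality between extension and network reduction appears in [13]. Traces are classically obtained by time change [11]. The forward–backward martingale decomposition is due to Lyons and Zheng [12] and was applied to Markov type in [15]. The sufficiency part of (RH) combines Rockafellar's potential (see also [19]), Pisier's construction [16], and extension by suprema of smooth functions as in [1], [10].

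Section 2 contains the definitions and the network characterization of Markov type. Section 3 treats extension and Section 4 treats integration. The conjecture of [6] about *maximal* operators with arbitrary domain is a different question, which we do not decide.

## 2 Weak monotonicity and networks

Throughout, $1<p\le2$, and $C$ denotes a nonempty w\*-compact convex subset of $X^*$.

### 2.1 Uniform and directional notions

A *cost* is a continuous even function $k:X\to[0,\infty)$ with $k(0)=0$.

**Definition 1** *The operator $T$ is called*

(i) $k$-monotone, *if $\langle x^*-y^*,x-y\rangle\ge-k(x-y)$ for all $(x,x^*),(y,y^*)\in T$, and* $(\rho,p)$-hypomonotone *if this holds with $k=\rho\|\cdot\|^p$* (compare [8]);

(ii) uniformly submonotone, *if for each $\varepsilon>0$ there is $\delta>0$ such that $\langle x^*-y^*,x-y\rangle\ge-\varepsilon\|x-y\|$ whenever $(x,x^*),(y,y^*)\in T$ and $\|x-y\|<\delta$;*

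(iii) cyclically $(\rho,p)$-hypomonotone, *if for all $(x_i,x_i^*)\in T$, $1\le i\le n$, with $x_{n+1}:=x_1$,*
$$\sum_{i=1}^n\langle x_i^*,x_{i+1}-x_i\rangle\le\rho\sum_{i=1}^n\|x_{i+1}-x_i\|^p .$$

Condition (iii) tests all cycles. The cyclic notion of [6] tests only fine subdivisions of polygonal paths, so it can be void on a small domain.

For $x_0\in X$, a unit vector $e$ and $\delta>0$, let $U(x_0,e,\delta)$ be the set of pairs $(x,y)$ of distinct points of $B(x_0,\delta)$ with $\big\|\frac{x-y}{\|x-y\|}-e\big\|<\delta$. As in [6], $T$ is *d-hypomonotone* if for all $x_0,e$ there are $\delta,\rho>0$ such that the $\rho$-hypomonotonicity inequality holds on $U(x_0,e,\delta)$. A function $g$ is *d-weakly convex* if the same is true of the inequality
$$g(tx+(1-t)y)\le tg(x)+(1-t)g(y)+\rho\,t(1-t)\|x-y\|^2,\qquad 0<t<1 .$$

A *w\*-cusco* is a w\*-upper semicontinuous operator on $X$ with nonempty w\*-compact convex values.

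**Remark 1.** The extensions built in Section 3 are w\*-cuscos, and this makes them maximal. Indeed, let $T$ be a w\*-cusco and $x^*\notin T(x)$. Separation and upper semicontinuity give a unit vector $e$ and $\varepsilon>0$ such that $\langle y^*-x^*,e\rangle<-\varepsilon$ for all small $t>0$ and all $y^*\in T(x+te)$. So $T\cup\{(x,x^*)\}$ is neither d-hypomonotone nor submonotone.

### 2.2 Networks and their traces

**Definition 2** *A* network *$(V,w,S)$ consists of a finite set $V$, weights $w_{uv}=w_{vu}\ge0$ for $u\neq v$, and a nonempty set $S\subset V$ to which every vertex is joined by a path of positive weights.*

The Laplacian of the network is $(\Lambda f)(u)=\sum_v w_{uv}(f(u)-f(v))$. A vector-valued function $f$ on $V$ is *harmonic* if $\Lambda f=0$ on $N:=V\setminus S$.

Consider the random walk with transition probabilities proportional to $w$. Let $\mu_v$ be the law of the first point of $S$ that it visits when started at $v$, so that $\mu_s=\delta_s$ for $s\in S$. Every function on $S$ has a unique harmonic extension, namely $f(v)=\sum_{s}\mu_v(s)f(s)$.

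The *trace* of $w$ on $S$ is
$$w^S_{st}=\sum_v w_{sv}\,\mu_v(t)\qquad(s,t\in S,\ s\ne t).$$
Its Laplacian $\Lambda^S$ satisfies $\Lambda f=\Lambda^S(f|_S)$ on $S$ for every harmonic $f$. Hence $\Lambda^S$ is the Schur complement $\Lambda_{SS}-\Lambda_{SN}\Lambda_{NN}^{-1}\Lambda_{NS}$, and $w^S$ is symmetric.

For $f:V\to X$, $\xi:V\to X^*$ and a cost $k$, put
$$W(\xi,f)=\sum_{u,v}w_{uv}\langle\xi(u)-\xi(v),f(u)-f(v)\rangle,\qquad W_k(f)=\sum_{u,v}w_{uv}\,k(f(u)-f(v)).$$
We write $W_p$ when $k=\|\cdot\|^p$. A superscript $S$ indicates the same sums over $S\times S$ with the weights $w^S$.

**Lemma 3** *If $f$ or $\xi$ is harmonic, then $W(\xi,f)=W^S(\xi,f)$.*

**Proof** If $f$ is harmonic, then
$$W(\xi,f)=2\sum_{u\in V}\langle\xi(u),\Lambda f(u)\rangle=2\sum_{s\in S}\langle\xi(s),\Lambda^Sf(s)\rangle=W^S(\xi,f).$$
The other case is symmetric. $\square$

For $h>0$, let $G_h$ be a random variable, independent of the chain under consideration, with $\mathbb P(G_h=n)=h(1+h)^{-n-1}$ for $n\ge0$. Its mean is $1/h$.

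**Lemma 4** *Let $D=\operatorname{diag}(m_v)$ with all $m_v>0$. Put $|m|=\sum_v m_v$, $R=D(D+\Lambda)^{-1}D$ and*
$$R_k(D,f)=\sum_{u,v}R_{uv}\,k(f(u)-f(v)).$$

(i) *If $P=I-hD^{-1}\Lambda$ has nonnegative entries, as it does for small $h>0$, then it defines a stationary reversible chain $(Z_n)$ with law $m/|m|$, and*
$$\mathbb E\,k(f(Z_1)-f(Z_0))=\frac{hW_k(f)}{|m|},\qquad \mathbb E\,k(f(Z_{G_h})-f(Z_0))=\frac{R_k(D,f)}{|m|}.$$

(ii) *$W_k^S(f)\le\sup_D R_k(D,f)$.*

**Proof** (i) The rows of $P$ sum to 1, and $m_uP_{uv}=hw_{uv}$ for $u\ne v$. Moreover
$$\mathbb E P^{G_h}=h\big((1+h)I-P\big)^{-1}=(D+\Lambda)^{-1}D.$$

(ii) Take $m_v=\lambda$ on $S$ and let $m_v\to0$ on $N$. The limit of $D+\Lambda$ is positive definite, and the $S\times S$ block of its inverse is $(\lambda I+\Lambda^S)^{-1}$. So $R$ tends to a matrix supported on $S\times S$, where it equals
$$\lambda^2(\lambda I+\Lambda^S)^{-1}=\lambda I-\Lambda^S+O(1/\lambda).$$
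The diagonal does not contribute, because $k(0)=0$. The other entries tend to $w^S_{st}$ as $\lambda\to\infty$. $\square$

### 2.3 Characterization of Markov type via traces

Let $\kappa_p(X)\le\infty$ be the least $K$ such that
$$W_p^S(f)\le K\,W_p(f)\quad\text{for every network and every }f:V\to X. \tag{2}$$
For $X=\mathbb R$, $p=2$ and $K=1$, this is the Dirichlet principle.

Let $\sigma_p(X)\le\infty$ be the least $K$ such that
$$\mathbb E\|Y_n\|^p\le K\sum_{j=1}^n\mathbb E\|Y_j-Y_{j-1}\|^p$$
for all $X$-valued martingales on finite probability spaces with $Y_0=0$. By Pisier's theorem [16], $\sigma_p(X)<\infty$ exactly when $X$ has an equivalent $p$-uniformly smooth norm, and every superreflexive space has this property for some $p>1$.

**Theorem 5** (i) *Suppose that a cost $k$ satisfies*
$$\mathbb E\,k(f(Z_n)-f(Z_0))\le Kn\,\mathbb E\,k(f(Z_1)-f(Z_0)) \tag{3}$$
*for all chains, $f$ and $n$ as in* (1). *Then $W_k^S\le KW_k$ on every network.*

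(ii) *$\kappa_p(X)\le M_p(X)^p\le4^p\kappa_p(X)$.*

(iii) *$\kappa_p(X)\le\sigma_p(X)$.*

**Proof** (i) Apply (3) to the chain of Lemma 4(i) and average over $n=G_h$. This gives $R_k(D,f)\le KW_k(f)$ for all $D$. Now use Lemma 4(ii).

(ii) The first inequality is a case of (i). For the second, take a reversible chain on $V$ with transition matrix $P$ and stationary law $\pi>0$, and fix $n\geq1$. Put $w_{uv}=\pi_uP_{uv}$, $m=\pi/n$ and $h=1/n$, so that $P=I-hD^{-1}\Lambda$.

Attach to each $v\in V$ a new vertex $v'$ by the weight $m_v$. Let $S$ consist of the new vertices, and put $f(v')=f(v)$. The Schur complement on $S$ is $D-R$, and the new edges do not contribute to $W_p(f)$. With $G=G_h$, inequality (2) and Lemma 4(i) give
$$\mathbb E\|f(Z_G)-f(Z_0)\|^p\le\kappa_p(X)\,n\,\mathbb E\|f(Z_1)-f(Z_0)\|^p .$$
We have $\mathbb P(n+G=j)\le(1+1/n)^n\,\mathbb P(G=j)\le3\,\mathbb P(G=j)$. Write $\|\cdot\|_p$ for the $L_p$ norm of a random vector. Passing through $Z_{n+G}$ and using stationarity, we get
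$$\|f(Z_n)-f(Z_0)\|_p\le(3^{1/p}+1)\,\|f(Z_G)-f(Z_0)\|_p ,$$
which proves the claim.

(iii) Assume $\sigma:=\sigma_p(X)<\infty$. Fix a network, $f$ and $D$, and take the chain of Lemma 4(i). The function $b=Pf-f$ satisfies $\max\|b\|\le ch$, with $c$ independent of $h$. Put
$$Y_n=f(Z_n)-f(Z_0)-\sum_{j=0}^{n-1}b(Z_j),\qquad \hat Y_n=f(Z_0)-f(Z_n)-\sum_{j=1}^{n}b(Z_j).$$
Then $(Y_n)$ is a martingale, and $\hat Y_n$ has the law of $Y_n$ by reversibility. Also
$$2\big(f(Z_n)-f(Z_0)\big)=Y_n-\hat Y_n+b(Z_0)-b(Z_n).$$
Consequently
$$\|f(Z_n)-f(Z_0)\|_p\le(\sigma n)^{1/p}\big(\|f(Z_1)-f(Z_0)\|_p+ch\big)+ch.$$
Take $L_p$ norms with respect to $n=G_h$. For $k=\|\cdot\|^p$ this yields
$$\Big(\frac{R_k(D,f)}{|m|}\Big)^{1/p}\le\Big(\frac{\sigma W_p(f)}{|m|}\Big)^{1/p}+c\,\sigma^{1/p}h^{1-1/p}+ch .$$
Let $h\to0$ and apply Lemma 4(ii). $\square$

**Remark 2.** The definitions of $M_p$ and $\kappa_p$ and the proof of (ii) use only distances, so they apply to any metric space.

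**Remark 3.** In $L_r$, $2\le r<\infty$, one has $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2(r-1)\|y\|^2$, and the inequality is reversed for $1<r\le2$ (see [3]). Thus $t\mapsto\|x+ty\|^2-(r-1)t^2\|y\|^2$ is concave, respectively convex. If $J(x)$ denotes the derivative of $\|\cdot\|^2$ at $x$, it follows that
$$\|x+y\|^2\le\|x\|^2+\langle J(x),y\rangle+(r-1)\|y\|^2\qquad(2\le r<\infty), \tag{4}$$
with the reverse inequality for $1<r\le2$. In particular $\kappa_2(L_r)\le\sigma_2(L_r)\le r-1$ for $r\ge2$.

## 3 Extension of multivalued operators

### 3.1 Hypomonotone operators

**Proposition 6** *Let $k$ be a cost such that $W_k^S\le KW_k$ on every network. Then every $k$-monotone operator with range in $C$ is contained in a $Kk$-monotone w\*-cusco with range in $C$.*

**Proof** We may assume $T\neq\emptyset$. Let $S\ne\emptyset$ be a finite subset of $T$, let $N$ be a finite subset of $X$, and let $V$ be their disjoint union. For $s=(x,x^*)\in S$ put $f(s)=x$ and $\xi(s)=x^*$. For $v\in N$ put $f(v)=v$. We claim that the values $\xi(v)\in C$, $v\in N$, can be chosen so that
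$$\langle\xi(u)-\xi(v),f(u)-f(v)\rangle+Kk(f(u)-f(v))\ge0\qquad(u,v\in V). \tag{5}$$

The left sides are finitely many continuous affine functions on the compact convex set $C^N$. If the claim fails, the minimax theorem gives symmetric weights $w\geq0$ with
$$\max_{\xi}\,\big[W(\xi,f)+KW_k(f)\big]<0 .$$
This persists if a small positive number is added to all the weights, so we may assume that $(V,w,S)$ is a network. Now let $\xi$ be the harmonic extension of $\xi|_S$. Its values lie in $C$, and Lemma 3 gives
$$W(\xi,f)=W^S(\xi,f)\ge-W^S_k(f)\ge-KW_k(f).$$
This contradiction proves the claim.

By compactness of $C^X$, there is $\xi:X\to C$ such that the union of $T$ and the graph of $\xi$ is $Kk$-monotone. By Zorn's lemma, this union lies in an operator $\tilde T$ that is maximal among the $Kk$-monotone subsets of $X\times C$. Maximality implies that $\tilde T$ has convex values. Since $C$ is bounded and $k$ is continuous, it also implies that the graph is norm$\times$w\* closed. As $C$ is w\*-compact, $\tilde T$ is a w\*-cusco. $\square$

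For the converse we encode a network in a finite hypomonotone operator.

**Lemma 7** *Let $X$ be infinite dimensional, $(V,w,S)$ a network, $E\subset X$ a finite dimensional subspace and $f:V\to E$. There are $x:V\to X$, arbitrarily close to $f$, and functionals $x_s^*$ $(s\in S)$ vanishing on $E$, such that:*

(i) *the operator $\{(x(s),x_s^*):s\in S\}$ is $(1,p)$-hypomonotone;*

(ii) *if this operator has a $(K,p)$-hypomonotone extension to $x(V)$ whose values vanish on $f(V)$, then $W_p^S(x)\le KW_p(x)$.*

*If $f$ is harmonic, then* (ii) *holds without the condition on the values.*

**Proof** Choose vectors $e_s$ $(s\in S)$ that are linearly independent modulo $E$, and biorthogonal functionals $e_s^*$ vanishing on $E$. Let $\eta(v)=\sum_s\mu_v(s)e_s$, which is harmonic. For small $\varepsilon>0$ put
$$x=f+\varepsilon\eta,\qquad x_s^*=\frac1{2\varepsilon}\sum_{t\in S}\|x(s)-x(t)\|^p\,e_t^* .$$
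Then $\langle x_s^*,x(t)\rangle=\frac12\|x(s)-x(t)\|^p$. Hence
$$\langle x_s^*-x_t^*,x(s)-x(t)\rangle=\varepsilon\langle x_s^*-x_t^*,e_s-e_t\rangle=-\|x(s)-x(t)\|^p,$$
which gives (i).

For (ii), let $\xi(v)$ be a value of the extension at $x(v)$, with $\xi(s)=x_s^*$ on $S$. We have $W(\xi,f)=0$. This is clear if the values vanish on $f(V)$, and it follows from Lemma 3 if $f$ is harmonic. Lemma 3 applied to $\eta$ now gives
$$-KW_p(x)\le W(\xi,x)=\varepsilon W(\xi,\eta)=\varepsilon W^S(\xi,\eta)=-W_p^S(x).\qquad\square$$

**Theorem 8** *If $X$ has Markov type $p$, then every $(\rho,p)$-hypomonotone operator with range in $C$ is contained in a $(\kappa_p(X)\rho,p)$-hypomonotone w\*-cusco with range in $C$.*

*Conversely, let $X$ be infinite dimensional. Suppose that every finite $(1,p)$-hypomonotone operator has a $(K,p)$-hypomonotone extension with domain $X$ and values in the convex hull of its range. Then $\kappa_p(X)\le K$, and so $X$ has Markov type $p$.*

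**Proof** The first part follows from Theorem 5(ii) and Proposition 6. For the second, apply Lemma 7 with $E=\operatorname{span}f(V)$ and let $x\to f$. $\square$

**Remark 4.** For $p=2$ the factor is at most $r-1$ in $L_r$, $2\le r<\infty$. Among infinite dimensional spaces it equals 1 only for Hilbert spaces. To see this, join a vertex placed at $0$, by unit weights, to four vertices of $S$ placed at $\pm x,\pm y$. Then $w^S\equiv1/4$, and (2) with $K=1$ reads $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. This forces the parallelogram law.

We now pass to the local and directional notions of [6].

**Theorem 9** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ has Markov type 2;*

(ii) *for every $C$, each hypomonotone operator with range in $C$ is contained in a hypomonotone w\*-cusco with range in $C$;*

(iii) *for every $C$, each 1-hypomonotone operator with range in $C$ has a d-hypomonotone extension with domain $X$ and range in $C$.*

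**Proof** The implication (ii)$\Rightarrow$(iii) is clear.

Assume (i). Cover $X$ by open sets $B_i$ on which $T$ is $\rho_i$-hypomonotone, and take a subordinate locally finite, locally Lipschitz partition of unity $(\theta_i)$. Let $T_i$ be the extension of $T|_{B_i}$ given by Theorem 8. Then $\sum_i\theta_iT_i$ is a w\*-cusco that contains $T$ and has range in $C$. Let $x^*=\sum\theta_i(x)x_i^*$ and $y^*=\sum\theta_i(y)y_i^*$, with $x_i^*\in T_i(x)$ and $y_i^*\in T_i(y)$. Then
$$\langle x^*-y^*,x-y\rangle=\sum_i\theta_i(x)\langle x_i^*-y_i^*,x-y\rangle+\sum_i(\theta_i(x)-\theta_i(y))\langle y_i^*,x-y\rangle .$$
Locally, both sums are bounded below by a multiple of $-\|x-y\|^2$. This proves (ii).

Finally we suppose that $\kappa_2(X)=\infty$ and show that (iii) fails.

*Step 1. Construction of the operator.* Finiteness of $\kappa_2$ is preserved by isomorphisms and finite direct sums, and it holds in finite dimensions. So $X$ is infinite dimensional, and $\kappa_2=\infty$ for each closed subspace of finite codimension.

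Fix a unit vector $e$. For $n=1,2,\dots$ choose a network and $f_n:V_n\to X$ with $W_2^S(f_n)>nW_2(f_n)$, such that the finitely many functionals produced at earlier stages vanish on $f_n(V_n)$. Apply Lemma 7 with $E$ spanned by $e$ and $f_1(V_1),\dots,f_n(V_n)$. We obtain a finite 1-hypomonotone operator $T_n$ and a map $x_n$ with
$$W_2^S(x_n)>nW_2(x_n). \tag{6}$$

Choose $r_n>0$ so that $r_nx_n(V_n)$ and the range of $r_nT_n$ consist of vectors of norm at most $2^{-n}/8$. Put
$$T=\bigcup_n\{(2^{-n}e+r_nx,\ r_nx^*):(x,x^*)\in T_n\}.$$
Each piece is 1-hypomonotone. If $(x,x^*)$ is in the $n$-th piece and $(y,y^*)$ is in a later one, then $\|x-y\|\ge2^{-n}/4\ge\|x^*-y^*\|$. So $T$ is 1-hypomonotone.

Let $C$ be the closed convex hull of the range of $T$. It is norm compact, and its elements vanish on $e$ and on every $f_n(V_n)$.

*Step 2. There is no extension.* Let $\tilde T$ be as in (iii), and let $\delta,\rho$ correspond to the point $0$ and the direction $e$. Put $\lambda=2/\delta$. For distinct $x,y$ close to $0$, let
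$$z=\tfrac12(x+y)+\lambda\|x-y\|e.$$
Then $(z,x)$ and $(z,y)$ belong to $U(0,e,\delta)$. Let $x^*,y^*,z^*$ be values of $\tilde T$ at $x,y,z$. They vanish on $e$, so both $\langle z^*-x^*,\frac{y-x}2\rangle$ and $\langle z^*-y^*,\frac{x-y}2\rangle$ are at least $-\rho(\lambda+1)^2\|x-y\|^2$.

Adding, we see that $\tilde T$ is $K$-hypomonotone near $0$, with $K=4\rho(\lambda+1)^2$. For large $n$, undo the translation and the scaling of the $n$-th piece. Lemma 7(ii) gives $W_2^S(x_n)\le KW_2(x_n)$, which contradicts (6). $\square$

A geometric obstruction remains if the condition on the range is dropped.

**Proposition 10** *Let $X$ be infinite dimensional. Suppose that every finite $(1,p)$-hypomonotone operator has a $(K,p)$-hypomonotone extension with domain $X$. Then $X$ has Rademacher type $p$: for independent random signs $\varepsilon_i$,*
$$\mathbb E\Big\|\sum_{i=1}^n\varepsilon_ia_i\Big\|^p\le2\,(9/2)^pK\sum_{i=1}^n\|a_i\|^p\qquad(a_1,\dots,a_n\in X).$$

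**Proof** By Lemma 7, inequality (2) holds for harmonic $f$. Give unit weights to the edges of the grid $Q=\{-R,\dots,R\}^n$, and attach to each interior point $z$ a new vertex $z'$ by a unit weight. Let $S$ consist of the new vertices and the boundary of $Q$. The function $f(z)=f(z')=\sum z_ia_i$ is harmonic, and $W_p(f)\le2|Q|\sum\|a_i\|^p$. Moreover $w^S_{z't}=\mu_z(t)$.

Divide (2) by $|Q|$ and let $R\to\infty$. We get
$$\mathbb E\Big\|\sum\nu_ia_i\Big\|^p\le2K\sum\|a_i\|^p,$$
where $\nu$ is the final position of the simple random walk on $\mathbb Z^n$ that starts at $0$ and stops at each step with probability $1/(2n+1)$.

The law of $\nu$ is invariant under permutations and sign changes. With probability $2/9$ the walk makes exactly one step in the first coordinate, so $\mathbb E|\nu_1|\ge2/9$. Replace $\nu_i$ by $\varepsilon_i|\nu_i|$ and apply Jensen's inequality in $(|\nu_i|)$. $\square$

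Thus for $p=2$ no factor works in $c_0$ or in $\ell_q$, $1\le q<2$, whatever range is allowed. The type 2 constant of $L_r[0,1]$ grows like $\sqrt r$, so the factor $r-1$ in Remark 4 has the optimal order.

### 3.2 Submonotone operators

**Theorem 11** *Let $X$ have Markov type $p$ for some $p>1$, as every superreflexive space does. Then every uniformly submonotone operator with range in $C$ is contained in a uniformly submonotone w\*-cusco with range in $C$.*

**Proof** Let $M=M_p(X)\geq 1$.

*Step 1.* For a chain as in (1) and an antisymmetric function $a:V\times V\to X$, we claim that
$$\mathbb E\Big\|\sum_{j=1}^na(Z_{j-1},Z_j)\Big\|^p\le M^pn\,\mathbb E\|a(Z_0,Z_1)\|^p. \tag{7}$$
Orient each two-point subset of $V$, and let $I$ be the set of these oriented pairs. Enlarge the state of the chain by a counter $z\in\{-R,\dots,R\}^I$. Crossing a pair $i$ changes $z_i$ by $\pm1$ according to the direction, and moves that would take $z$ out of the box are rejected.

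The new chain is reversible with respect to the product of the stationary law and the uniform law. Apply (1) to the function $(v,z)\mapsto\sum_{i\in I}z_ia(i)$ and let $R\to\infty$. The probability of a rejection in the first $n$ steps tends to $0$, and (7) follows.

*Step 2.* For $s>0$ let $k_s(x)=\min\{s^{1-p}\|x\|^p,\|x\|\}$. Then $k_s(x+y)\le2^p(k_s(x)+k_s(y))$. Write $f(Z_n)-f(Z_0)=A+B$, where $A$ collects the increments of norm at most $s$. Estimate $k_s(A)\le s^{1-p}\|A\|^p$ by (7), and $k_s(B)\le\|B\|$ by the triangle inequality. This shows that $k_s$ satisfies (3) with $K=(2M)^p$.

*Step 3.* We may assume $\operatorname{diam}C\le1$. Choose $s_0>s_1>\dots\to0$ such that Definition 1(ii) holds with $\varepsilon=2^{-j-1}$ and $\delta=s_j$. Put $k=\sum_{j\ge0}2^{-j}k_{s_j}$. This cost satisfies (3), and $k(x)=o(\|x\|)$ as $x\to0$.

Let $(x,x^*),(y,y^*)\in T$ with $x\neq y$, and let $j$ be the first index with $s_j\le\|x-y\|$. Then
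$$\langle x^*-y^*,x-y\rangle\ge-2^{-j}\|x-y\|\ge-k(x-y).$$
So $T$ is $k$-monotone. Theorem 5(i) and Proposition 6 complete the proof. $\square$

### 3.3 Lipschitz maps

**Theorem 12** *Let $(\Omega,d)$ be a metric space of Markov type 2 and let $1<q\le2$. Every 1-Lipschitz map from a subset of $\Omega$ into $L_q$ has an extension to $\Omega$ with Lipschitz constant at most $L=\sqrt{\kappa_2(\Omega)/(q-1)}$. For $\Omega=L_r$, $2\le r<\infty$, one has*
$$L\le\sqrt{\frac{r-1}{q-1}} .$$

**Proof** We first show that every harmonic $\xi:V\to L_q$ on a network satisfies
$$(q-1)W_2(\xi)\le W_2^S(\xi). \tag{8}$$
Put $\Gamma(v)=\sum_uw_{vu}\|\xi(u)-\xi(v)\|^2$, and for $s\in S$ put $g_s(v)=\|\xi(v)-\xi(s)\|^2$. The reverse form of (4) and harmonicity give $-\Lambda g_s(v)\ge(q-1)\Gamma(v)$ for $v\notin S$. This also holds at $v=s$, where $-\Lambda g_s(s)=\Gamma(s)$.

The function $v\mapsto\mu_v(s)$ is harmonic and vanishes on $S\setminus\{s\}$. By the scalar case of Lemma 3,
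$$\sum_tw^S_{st}\|\xi(t)-\xi(s)\|^2=-\Lambda^Sg_s(s)=-\sum_v\mu_v(s)\Lambda g_s(v)\ge(q-1)\sum_v\mu_v(s)\Gamma(v).$$
Summing over $s$ gives (8).

Now let $\varphi:A\to L_q$ be 1-Lipschitz and fix $a_0\in A$. Take finite sets $S\subset A$, containing $a_0$, and $N\subset\Omega\setminus A$. Let $\iota$ be the inclusion of $V=S\cup N$ in $\Omega$. For any positive weights, the harmonic extension $\xi$ of $\varphi|_S$ satisfies
$$(q-1)W_2(\xi)\le W_2^S(\varphi)\le W_2^S(\iota)\le\kappa_2(\Omega)W_2(\iota).$$
The functions $L^2d(u,v)^2-\|\xi(u)-\xi(v)\|^2$ are concave and continuous on $(\operatorname{conv}\varphi(S))^N$. So the minimax argument used for (5) yields an $L$-Lipschitz extension of $\varphi|_S$ to $V$.

Its value at $v$ lies in the weakly compact ball of center $\varphi(a_0)$ and radius $L\,d(v,a_0)$, and the Lipschitz conditions are weakly closed. Tychonoff's theorem gives an extension to $\Omega$. The last assertion follows from Remark 3. $\square$

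## 4 Integration on arbitrary domains

We call $g:X\to\mathbb R\cup\{+\infty\}$ *$(\rho,p)$-weakly convex* if
$$g(\mathbb EY)\le\mathbb Eg(Y)+\rho\,\mathbb E\|Y-\mathbb EY\|^p \tag{9}$$
for every finitely valued random vector $Y$. For $p=2$ and two-valued $Y$, this is the usual inequality of weak convexity. We write $x^*\in\partial_\rho g(x)$ if $g(x)$ is finite and
$$g(y)\ge g(x)+\langle x^*,y-x\rangle-\rho\|y-x\|^p\qquad\text{for all }y. \tag{10}$$
Adding these inequalities along a cycle shows that $\partial_\rho g$ is cyclically $(\rho,p)$-hypomonotone.

**Theorem 13** *Let $\sigma=\sigma_p(X)<\infty$. Every cyclically $(\rho,p)$-hypomonotone operator $T$ is contained in $\partial_{\sigma\rho}g$ for some proper lsc $(\sigma\rho,p)$-weakly convex function $g$. If $T$ has bounded graph, $g$ can be taken Lipschitz on bounded sets.*

*Conversely, if $X$ is infinite dimensional and such a proper lsc function always exists with a factor $K$ in place of $\sigma$, then $\sigma_p(X)\le K$.*

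**Proof** We may assume $T\ne\emptyset$. Fix $x_0\in\operatorname{dom}T$. For $y\in\operatorname{dom}T$ let $\varphi(y)$ be the supremum of
$$\sum_i\big(\langle x_i^*,x_{i+1}-x_i\rangle-\rho\|x_{i+1}-x_i\|^p\big)$$
over finite chains in $T$ leading from $x_0$ to $y$. Closing such a chain shows that $\varphi(y)$ is finite. Prolonging it shows that
$$\varphi(y)\ge\varphi(x)+\langle x^*,y-x\rangle-\rho\|y-x\|^p\qquad\big((x,x^*)\in T,\ y\in\operatorname{dom}T\big). \tag{11}$$

Following [16], put
$$\psi(x)=\sup\Big\{\mathbb E\|x+Y_n\|^p-\sigma\sum_j\mathbb E\|Y_j-Y_{j-1}\|^p\Big\},$$
where the supremum is over finite martingales with $Y_0=0$. The function $\psi$ is convex and even, $\psi\ge\|\cdot\|^p$, and $\psi(0)=0$. Concatenating martingales gives
$$\mathbb E\psi(x+Y)\le\psi(x)+\sigma\,\mathbb E\|Y\|^p$$
for every finitely valued $Y$ of mean zero. Taking $x=0$ and $Y=\pm y$, we get $\psi(y)\le\sigma\|y\|^p$. Hence $\psi$ is Lipschitz on bounded sets. Define
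$$g(y)=\sup_{(x,x^*)\in T}\big\{\varphi(x)+\langle x^*,y-x\rangle-\rho\,\psi(y-x)\big\}.$$
This is a supremum of continuous $(\sigma\rho,p)$-weakly convex functions, so it is lsc and $(\sigma\rho,p)$-weakly convex. By (11), $g=\varphi$ on $\operatorname{dom}T$. The bound $\psi\le\sigma\|\cdot\|^p$ then gives $T\subset\partial_{\sigma\rho}g$. If $T$ is bounded, so is $\varphi$ by (11), and $g$ is Lipschitz on bounded sets.

For the converse, take a martingale $(Y_j)_{j=0}^n$ on a finite probability space whose terminal values $y_1,\dots,y_m$ are linearly independent. Choose $\ell\in X^*$ with $\ell(y_i)=\|y_i\|$. Then $\ell(x)=\|x\|$ on the star $\Sigma=\bigcup_i[0,y_i]$. On $\Sigma$ put
$$\varphi(x)=-\|x\|^p,\qquad T(x)=-p\|x\|^{p-1}\ell . \tag{12}$$
Since $b^p-a^p-pa^{p-1}(b-a)\le|b-a|^p$ for $a,b\ge0$, inequality (11) holds with $\rho=1$. So $T$ is cyclically $(1,p)$-hypomonotone.

Suppose that, on $\operatorname{conv}\Sigma$, a function $g$ satisfies (9) with $\rho=K$, and (10) with $\rho=K$ for all $(x,x^*)\in T$. Use (10) in both directions between nearby points of $[0,y_i]$. It shows that $t\mapsto g(ty_i)$ has derivative $-pt^{p-1}\|y_i\|^p$, whence $g(y_i)=g(0)-\|y_i\|^p$. Since $T(0)=0$, we also have $g(Y_0)\ge g(0)-K\|Y_0\|^p$. Applying (9) at each step of the martingale, we obtain
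$$\mathbb E\|Y_n\|^p\le K\Big(\|Y_0\|^p+\sum_j\mathbb E\|Y_j-Y_{j-1}\|^p\Big). \tag{13}$$
In infinite dimensions, any finite martingale starting at $0$ is a limit of martingales with linearly independent terminal values: perturb these values and take conditional expectations. Hence $\sigma_p(X)\le K$. $\square$

**Theorem 14** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ has an equivalent 2-uniformly smooth norm;*

(ii) *every cyclically $(\rho,2)$-hypomonotone operator is contained in $\partial_{K}g$ for some $K$ and some proper lsc $(K,2)$-weakly convex $g$;*

(iii) *every cyclically $(\rho,2)$-hypomonotone operator with bounded graph is contained in the Clarke subdifferential of a locally Lipschitz d-weakly convex function on $X$.*

By [6, Theorem 14], condition (iii) asks for an everywhere defined maximal cyclically hypomonotone extension in the sense of that paper.

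**Proof** Theorem 13 shows that (i) implies (ii) and (iii). Suppose that (i) fails, so that $\sigma_2(X)=\infty$. Write $X=X_0\oplus\mathbb Re$, where $X_0$ is a closed hyperplane and $\|e\|=1$, and let $Q$ be the projection onto $X_0$. Then $\sigma_2(X_0)=\infty$.

*Step 1. Failure of* (ii). For each $n$ take the data (12) in $X_0$, with $p=2$, for a martingale that violates (13) with $K=n$. Scale the martingale so that the star and the range consist of vectors of norm at most $2^{-n}/16$. Translate the star by $2^{-n}a$, where $a\in X_0$ is a fixed unit vector.

Let $T$ and $\varphi$ be the resulting operator and potential on the union of the stars. For $x,y$ in different stars,
$$|\varphi(x)|+|\varphi(y)|+\|T(x)\|\,\|x-y\|\le\|x-y\|^2,$$
so (11) holds with $\rho=1$ throughout. Put $T'(x+te)=T(x)\circ Q$ for $x\in\operatorname{dom}T$ and $|t|\le1$. This operator has bounded graph and is cyclically $(\|Q\|^2,2)$-hypomonotone. A function as in (ii) would give (13) for all the stars with one constant $K$, which is impossible.

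*Step 2. Failure of* (iii). Suppose that $T'\subset\partial g$, with $g$ as in (iii). Let $\delta<1$ and $\rho$ correspond to the point $0$ and the direction $e$, with $g$ Lipschitz on $B(0,\delta)$. Take a smooth probability density $\theta$ supported in $(-\delta/2,\delta/2)$, and set
$$\bar g(x)=\int g(x+te)\,\theta(t)\,dt .$$
The derivative of $\bar g$ in the direction $e$ equals $-\int g(x+te)\theta'(t)\,dt$, so it is Lipschitz near $0$.

Let $x$ and $v\neq0$ be small, and put $v'=v+(4/\delta)\|v\|e$. The direction of $v'$ is within $\delta$ of $e$, so
$$\bar g(x+v')+\bar g(x-v')-2\bar g(x)\ge-2\rho\|v'\|^2 .$$
Replacing $v'$ by $v$ changes the left side by $O(\|v\|^2)$, because the derivative along $e$ is Lipschitz. Hence there is $K$ such that $t\mapsto\bar g(x+tv)+Kt^2\|v\|^2$ is convex along every segment of a small ball $B$ centered at $0$. In particular,
$$\bar g(x+v)\ge\bar g(x)+\bar g'(x;v)-K\|v\|^2\qquad(x,\,x+v\in B). \tag{14}$$

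By [6, Lemma 9], every Clarke subgradient of a locally Lipschitz d-weakly convex function minorizes its directional derivative. Applied to $\bar g$, this fact and (14) give (9) on $B$ with constant $K$. Applied to $g$ and integrated in $t$, it gives $\bar g'(x;v)\ge\langle T(x),v\rangle$ for $x\in B\cap\operatorname{dom}T$ and $v\in X_0$. Together with (14), this is (10) for $T$ on $B\cap X_0$. So (13) holds with constant $K$ for all stars contained in $B$, a contradiction. $\square$

The results for $p=2$ are summarized below.

$$\begin{array}{ccc}
\text{2-uniformly smooth renorming}&\Longleftrightarrow&\text{(R) for cyclically }(\rho,2)\text{-hypomonotone operators}\\
\Downarrow&&\Downarrow\\
\text{Markov type 2}&\Longleftrightarrow&\text{(D) for hypomonotone operators}\\
\Downarrow&&\Downarrow\\
\text{Rademacher type 2}&\Longleftarrow&\text{finite operators extend with a fixed factor and free range}
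\end{array}$$

We do not know whether extension with free range already forces Markov type 2.
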